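# Finite Termination of Exact Relaxation Methods for Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation method of Tseng and Bertsekas is made finite by means of ε-complementary slackness. We ask for which constraint matrices $E$ one may take $\varepsilon=0$ and still have finitely many dual steps, for all costs, bounds and choices of lever rows. We assume that every row has a slack column and that each line search stops at its first minimizer. When every iteration starts from the tableau $E$ and the data are rational, these are exactly the matrices whose transpose is totally equimodular after scaling. For real data the same implementation is finite on ordinary and bidirected networks. It is not finite on any gain network that cannot be scaled to one of these, nor on some totally unimodular matrices. When the initial tableau is arbitrary, we characterize the matrices for both rational and real data, and show that on every other matrix the dual costs can converge to a nonoptimal value.

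**Key words.** Relaxation method, elementary vectors, Painted Index algorithm, jamming, totally equimodular matrices.

## 1. Introduction

We study the linear program

$$\text{Minimize } a^Tx \quad\text{subject to}\quad Ex=0,\quad l\le x\le c, \tag{LP}$$

where $E$ is an $n\times m$ real matrix with entries $e_{ij}$ and columns $E_j$. Only feasible problems are considered. A price vector $p$ has *residuals* $r_j=E_j^Tp-a_j$, and the dual problem is the unconstrained minimization of

$$q(p)=\sum_{j=1}^m \max\{l_jr_j,\;c_jr_j\}. \tag{1}$$

Column $j$ is *balanced* if $r_j=0$. A vector $x$ within the bounds satisfies *complementary slackness* with $p$ if $x_j=l_j$ whenever $r_j<0$, and $x_j=c_j$ whenever $r_j>0$. Its *deficit* $d=Ex$ is then a subgradient of $q$ at $p$, and the pair is optimal if $d=0$.

The relaxation method of Tseng and Bertsekas [1] maintains such a pair. An iteration selects a *lever* row $s$ with $d_s\ne0$ and pivots on the Tucker tableaus of $[-I\ \ E]$. It ends with either a primal rectification step, which reduces the deficits, or a dual descent step, which minimizes $q$ along a direction read from the tableau.

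The dual steps can continue forever without approaching the optimal cost [1], [4]. For this reason [1] permits complementary slackness to be violated by $\varepsilon>0$, and obtains an approximate solution. On ordinary networks with integer data no such device is needed [2], [3]. Our question is: **for which matrices $E$ is $\varepsilon$ unnecessary?**

Throughout, $\varepsilon=0$, and a line search stops at its first minimizer, as in Steps 4a and 4b of [1]. A *slack column* is a column with exactly one nonzero entry. We assume that every row has one, as it does when the constraints are two-sided inequalities. This assumption is used only in constructing infinite runs.

The answer depends on the tableau with which an iteration begins.

* The **standard implementation** always begins with the tableau $E$, and assigns pivoting priorities as in [1, Proposition 3]. By that proposition, it makes finitely many primal steps between successive dual steps.
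* The **unrestricted implementation** may begin with any tableau in which the lever is basic, as Section 3 of [1] allows.

In both, the levers and any unspecified priorities may be chosen freely. An implementation is *finite on $E$* if every run, for all costs, bounds and starting pairs, has finitely many dual steps. For the standard implementation this means termination with an exactly optimal pair. A run *jams* if it has infinitely many dual steps and its dual costs converge to a nonoptimal value. By *rational data* we mean that $E$, $a$, $l$, $c$ and the initial prices are rational.

Following Chervet, Grappe and Robert [12], we call $E^T$ *totally equimodular* if, for every set $K$ of linearly independent columns of $E$, the nonzero maximal minors of the submatrix $E_K$ all have the same absolute value. The table gives our conditions for finiteness. Scaling means multiplying rows and columns by nonzero numbers.

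| | Rational data | Real data |
|---|---|---|
| Standard | $E^T$ is totally equimodular after scaling | For $E$ with at most two nonzeros per column: $E$ can be scaled to have entries $0,\pm1$ |
| Unrestricted | $E$ is totally unimodular after scaling | In each connected component, the nonslack columns are proportional |

Each condition is necessary and sufficient. In particular, the standard method terminates on every ordinary network with arbitrary real data. This does not extend to totally unimodular matrices, as an example with three rows will show. Nor does it survive a free choice of initial tableau, which can cause jamming on a network with two adjacent arcs.

For the standard implementation with real data we do not classify every matrix. We do show that scaled bidirected networks form the largest class that is closed under gluing along a row and on which it is finite. Our negative results exhibit legal runs; they do not say that every rule for choosing levers fails.

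The sufficiency of total unimodularity for rational data is the classical integrality argument. Nontermination caused by irrational data goes back to Ford and Fulkerson [6]. Zwick [7] found the smallest networks for their example, and we borrow from Backman and Huynh [8] the idea of making an augmenting method execute Euclid's algorithm. Zigzagging along elementary vectors was noted by Hemmecke [9], and convergence bounds for particular selection rules are given in [10]. The papers [14], [15] study the fixed points and convergence of coordinate minimization for piecewise linear functions, without multi-coordinate steps.

Totally equimodular matrices arose in the theory of box-totally dual integral polyhedra [12]. They include totally unimodular matrices and the edge-vertex incidence matrices of all graphs [13]. We know of no earlier connection between this class and the termination of a descent method.

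Section 2 describes the directions that the method can generate. Section 3 proves the sufficient conditions. Section 4 constructs infinite runs and ends with a numerical example. Section 5 combines these results into the characterizations. A pivoting argument is deferred to the Appendix.

## 2. Tucker Tableaus and Descent Directions

The *graph of $E$* is the bipartite graph that joins row $i$ to column $j$ when $e_{ij}\ne0$. Components and cycles refer to this graph.

Scaling rows or columns only changes units and signs, so it does not affect finiteness. The scalings we use make the nonzero entries of each column equal in magnitude. This determines the row factors of a component up to signs and a common multiple, so the factors can be taken rational when $E$ is rational.

For a set $R$ of rows and a set $J$ of columns, let $E_{R,J}$ be the corresponding submatrix, and put

$$W(R,J)=\{y\in\mathbb R^n \mid y_i=0 \text{ for } i\notin R,\ \ E_J^Ty=0\}.$$

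A nonzero vector $u$ is a **$J$-direction** if it spans $W(R,J)$ for some $R$. Equivalently, it has minimal support among the nonzero solutions of $E_J^Ty=0$. Its support therefore lies in one component. The $\emptyset$-directions are the multiples of the coordinate vectors $\mathbf e_i$.

If $R$ is the support of a $J$-direction $u$, we can discard columns of $J$, without changing $W(R,J)$, until $|J|=|R|-1$. The matrix $E_{R,J}$ then has full column rank, and we call $(R,J)$ a *frame* of $u$.

These vectors are the price parts of the elementary vectors used in [1] and [5]. If $J$ is the set of basic columns of $E$ in a tableau, then the lever row of that tableau gives a $J$-direction. Conversely, suppose $u$ has frame $(R,J)$ and $s\in R$. Then $E_{R\setminus\{s\},J}$ is nonsingular. Hence $J$, $s$ and the rows outside $R$ are the basic indexes of a tableau whose row $s$ gives a multiple of $u$.

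A dual step is **local** if its direction is a $J$-direction for a set $J$ of currently balanced columns. The Painted Index algorithm paints unbalanced columns red and never makes a red index basic. Every dual step of the standard implementation is therefore local. The same holds for any implementation that keeps only balanced columns in its tableau, as the code LPRELAX of [1] would with $\varepsilon=0$.

The first minimizer along a descent direction $u$ is a breakpoint of $q$. At that point some column $j$ with $E_j^Tu\ne0$ is balanced, and we call it a *stopping column*.

Some such convention on the line search is needed. For $q=|p_1-p_2|+|p_2-p_3|+|p_3-p_1|$, moving the largest of three distinct prices to the midpoint of the other two is a line minimization, and it can be repeated forever.

**Proposition 1.** Suppose a run has infinitely many dual steps, with successive price vectors $p^0,p^1,\dots$. These vectors are distinct and converge to a limit $\bar p$. If $y^k=p^k-\bar p$, then for all large $k$ every column $j$ balanced at $p^k$ satisfies $E_j^Ty^k=0$.

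**Proof:** The vectors are distinct because $q$ strictly decreases. There are finitely many directions of unit length, and along each of them the slope of $q$ takes finitely many values. Hence there is $\eta>0$ such that the slope is at most $-\eta$ throughout every step. Since (LP) is feasible, $q$ is bounded below. The total length of the steps is therefore finite, and $p^k$ converges.

A column that is unbalanced at $\bar p$ is unbalanced at $p^k$ for all large $k$. A column that is balanced at both points is orthogonal to $y^k$. Q.E.D.

## 3. Sufficient Conditions for Finite Termination

A local step solves a square subsystem for some of the prices while holding the others fixed. Total equimodularity prevents denominators from accumulating in this process.

**Proposition 2.** If the data are rational and $E^T$ is totally equimodular after scaling, then every run whose dual steps are local has finitely many dual steps.

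**Proof:** Scale $E$ by rational factors. Consider a step along a direction $u$ with frame $(R,J)$, where $J$ consists of balanced columns. Let $j$ be a stopping column, and put $K=J\cup\{j\}$. Since $u$ spans $W(R,J)$ and $E_j^Tu\ne0$, the square matrix $B=E_{R,K}$ is nonsingular.

All columns of $K$ are balanced after the step, and the prices on the complement $\bar R$ of $R$ do not change. The new prices on $R$ are therefore

$$p_R=B^{-T}a_K-B^{-T}E_{\bar R,K}^T\,p_{\bar R}. \tag{2}$$

By Cramer's rule, the entries of $B^{-T}E_{\bar R,K}^T$ are, up to sign, ratios of maximal minors of $E_K$. They are thus $0$ or $\pm1$.

Let $N$ be a common denominator for $p^0$ and the finitely many possible vectors $B^{-T}a_K$. By (2), all price vectors lie in $N^{-1}\mathbb Z^n$. This lattice contains no convergent sequence of distinct points, so Proposition 1 applies. Q.E.D.

For real data there is no lattice. On a network, however, a local step near the limit can only copy numbers that are already present. We call $E$ *bidirected* if its entries are $0,\pm1$ and each column has at most two nonzeros. This includes ordinary networks.

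**Proposition 3.** If $E$ is bidirected, then for arbitrary real data every run whose dual steps are local has finitely many dual steps.

**Proof:** Suppose otherwise, and take $k$ large as in Proposition 1. Let step $k$ have direction $u$ with frame $(R,J)$, where $J$ is balanced.

Each column of $J$ has a nonzero entry in $R$ and is orthogonal to $u$. It therefore has both of its nonzeros in $R$. By minimality of the support, these columns connect the rows of $R$. We may thus normalize $u$ so that its entries on $R$ are $\pm1$.

The columns of $J$ remain balanced after the step, so $E_J^Ty^{k+1}=0$. Hence $y^{k+1}_R=\theta u_R$ for some number $\theta$. A stopping column $j$ satisfies

$$E_j^Ty^{k+1}=0,\qquad E_j^Tu\ne0.$$

If $j$ has no nonzero entry outside $R$, these relations give $\theta=0$. If it has one in a row $i\notin R$, they give $\theta=\pm y_i^k$.

Thus every coordinate of $y^{k+1}$ is zero or, up to sign, a coordinate of $y^k$. Only finitely many vectors $y^k$ can occur, contrary to Proposition 1. Q.E.D.

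**Proposition 4.** The unrestricted implementation is finite in each of the following cases.

(a) The data are rational and $E$ is totally unimodular after scaling.

(b) The data are real, and in each component of $E$ all nonslack columns are proportional.

**Proof:** (a) Scale $E$. Every tableau is totally unimodular, so each direction $u$ can be normalized so that $u$ and $E^Tu$ have entries $0,\pm1$. The stepsize is then $|r_j|$, where $j$ is a stopping column. If $N$ is a common denominator for $a$ and $p^0$, the prices remain in $N^{-1}\mathbb Z^n$, and Proposition 1 applies.

(b) Suppose a run has infinitely many dual steps, and consider a component with row set $R$. After scaling, each of its columns is a coordinate vector or the indicator vector of $R$. Its directions are multiples of $\mathbf e_i$ or of $\mathbf e_i-\mathbf e_{i'}$.

Adjoin to the numbers $y_i^k$, $i\in R$, the number $y_0^k=-\sum_{i\in R}y_i^k$. A step in this component changes exactly two of these numbers and preserves their sum. For $k\ge k_0$, with $k_0$ large, the stopping column makes one of the two zero.

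The numbers are therefore always sums over disjoint, possibly empty, subsets of their values at step $k_0$. This leaves finitely many possibilities in each component, contrary to Proposition 1. Q.E.D.

## 4. Construction of Infinite Runs

We design the dual functional on a few columns, and then choose the remaining data so that the algorithm follows a prescribed path.

A finite set $U$ of vectors is *admissible* for the standard implementation if, for one set $J$, all its members are $J$-directions. It is admissible for the unrestricted implementation if each member is a $J$-direction for some $J$, which may depend on the member. For a set $K$ of columns, $q_K$ denotes the part of the sum (1) indexed by $K$.

**Proposition 5.** Let $U$ be admissible for one of the implementations. Let $K$ be a set of columns, none orthogonal to all of $U$, whose costs and bounds are prescribed. Assume that:

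(i) some $\hat x$ with $E\hat x=0$ satisfies the bounds prescribed on $K$;

(ii) there is a bounded infinite sequence $p^0=0,p^1,\dots$ in which $p^{k+1}\ne p^k$ is the unique minimizer of $q_K$ on a line through $p^k$ parallel to a member of $U$.

Then the remaining data can be chosen so that (LP) is feasible and $\{p^k\}$ is generated by a run of that implementation consisting only of dual steps.

If also $q_K(p^k)\ge0$ for all $k$, and $q_K(\hat p)<0$ for some $\hat p$ in the span of $U$, then the run can be made to jam. If $E$ and the prescribed data are rational, all data can be taken rational.

**Proof:** See the Appendix.

Our first construction passes a single nonzero residual around a cycle of columns.

**Proposition 6.** Let $j_1,\dots,j_L$, with $L\ge2$, be distinct columns, indexed cyclically. Let $\{u^1,\dots,u^L\}$ be admissible for an implementation. Suppose that, among these columns, $u^t$ has nonzero inner product with exactly $j_t$ and $j_{t+1}$. Define

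$$\gamma_t=-\frac{E_{j_{t+1}}^Tu^t}{E_{j_t}^Tu^t},\qquad \Gamma=\prod_{t=1}^L\gamma_t .$$

If $|\Gamma|\ne1$, the implementation has a run with infinitely many dual steps. If in addition $\Gamma>0$ and the columns $j_t$ lie in the span of the other columns, it has a run that jams. The data are rational if $E$ is.

**Proof:** Reversing the cyclic order replaces $\Gamma$ by $1/\Gamma$, so we may assume $|\Gamma|<1$. There are then positive rational numbers $w_t$ with

$$|\gamma_t|\,w_{t+1}<w_t\qquad\text{for all } t.$$

Let $K=\{j_1,\dots,j_L\}$, and give column $j_t$ the bounds $[-w_t,w_t]$. Choose the costs so that at $p=0$ the residual of $j_1$ is 1 and the other residuals on $K$ are zero.

Suppose the only nonzero residual on $K$ is that of $j_t$, with value $\rho$. Move parallel to $u^t$ so as to reduce its magnitude at unit rate. The slope of $q_K$ is $-w_t+|\gamma_t|w_{t+1}<0$ until this residual vanishes, and is positive afterwards. At the minimizer, the only nonzero residual on $K$ is that of $j_{t+1}$, with value $\gamma_t\rho$.

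Each passage around the cycle multiplies the residual by $\Gamma$. The resulting sequence is infinite and bounded, and Proposition 5 applies with $\hat x=0$.

Now suppose $\Gamma>0$. Change signs of columns so that every $\gamma_t$ is positive, and raise the lower bound of $j_t$ to $\gamma_tw_{t+1}/2$. The residuals on $K$ remain nonnegative along the sequence. The slope just beyond each minimizer is $\gamma_tw_{t+1}/2>0$. The sequence is thus unchanged, and $q_K\ge0$ along it.

The matrix $(E_{j_i}^Tu^t)$ has determinant $(1-\Gamma)\prod_tE_{j_t}^Tu^t\ne0$. Hence some $\hat p$ in the span of the $u^t$ makes all residuals on $K$ negative. The lower bounds are positive, so $q_K(\hat p)<0$. Finally, the spanning hypothesis supplies $\hat x$. Q.E.D.

**Proposition 7.** Suppose $W=W(R,J)$ has dimension two, and four columns of $E$ induce nonzero, pairwise nonproportional linear functionals on $W$. Then the unrestricted implementation has a run that jams. If at least three of the four are slack columns, so does the standard implementation. The data are rational if $E$ is.

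**Proof:** The kernels of the functionals are four distinct lines in $W$, arranged in a cyclic order. Let $j_1,j_2$ be the columns of two neighboring lines. If exactly one of the four columns is not a slack column, choose it as $j_1$. Let $u^1,u^2$ span the other two lines.

A vector spanning the kernel of column $j$ in $W$ is a $(J\cup\{j\})$-direction. It is a $J$-direction if $j$ is a slack column. Thus $\{u^1,u^2\}$ is admissible as required.

Use the functionals of $j_1,j_2$ as coordinates on $W$. Since their kernels are neighbors, the lines spanned by $u^1$ and $u^2$ have distinct slopes of the same sign. The number $\Gamma$ of Proposition 6 is the ratio of these slopes, so $\Gamma>0$ and $\Gamma\ne1$.

The other two columns, together with $J$ and the slack columns of the rows outside $R$, span $\mathbb R^n$. Proposition 6 now applies. Q.E.D.

Our second construction needs one irrational cost. It is based on the matrix

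$$A=\begin{bmatrix}-1&-1&1\\ 1&0&-1\\ 0&1&-1\end{bmatrix},\qquad \det A=-1 .$$

**Proposition 8.** Let $K$ be an ordered set of three columns, and let $\{u^1,u^2,u^3\}$ be admissible for an implementation. Suppose $(u^t)^TE_K$ is row $t$ of $A$ for each $t$, and $E\hat x=0$ for some $\hat x$ with $\hat x_K=(2,2,4)$. Then the implementation has a run with real data that jams.

**Proof:** Give the columns of $K$ the bounds $[1,4]$, $[1,4]$, $[3,6]$ and the costs $-\theta,-1,0$, where $\theta>0$ is irrational. Write their residuals as $(r_1,r_2,r_3)$.

In the nonnegative orthant, $q_K=4r_1+4r_2+6r_3$, which has slope $-2$ along each $u^t$. When a residual becomes negative, the slope increases by 3. A line search from the orthant along $u^t$ therefore stops exactly where it would leave the orthant.

If $0<\alpha<\beta$, the directions $u^1,u^2$ produce

$$(\alpha,\beta,0)\to(0,\beta-\alpha,\alpha)\to(\alpha,\beta-\alpha,0).$$

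If $0<\beta<\alpha$, the directions $u^1,u^3$ produce

$$(\alpha,\beta,0)\to(\alpha-\beta,0,\beta)\to(\alpha-\beta,\beta,0).$$

This is the subtractive Euclidean algorithm, started at $(\theta,1)$, so it never ends. Since $q_K\ge0$ and its slope is $-2$, the stepsizes have finite sum. Since $A$ is nonsingular, some $\hat p$ in the span of the $u^t$ makes all three residuals negative, and then $q_K(\hat p)<0$. Apply Proposition 5. Q.E.D.

### Numerical Example

Let $E=[A\ \ I]$ and $\theta=(\sqrt5-1)/2$, with

$$a=(-\theta,-1,0,3,3,3),\quad l=(1,1,3,0,0,0),\quad c=(4,4,6,2,2,2).$$

The vector $c$ is feasible. The matrix $E$ is totally unimodular: after sign changes and a reordering of rows, $A$ has consecutive ones in each column.

Start the standard implementation at $p=0$ and $x=(4,4,6,0,0,0)$, so that $d=(-2,-2,-2)$. Choose the levers $1,2,1,3$ repeatedly. Each iteration raises a single price and leaves $x$ unchanged.

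| Iteration | Lever | Price increase | $(r_1,r_2,r_3)$ afterwards |
|---|---|---|---|
| 1 | 1 | $\theta$ | $(0,\theta^2,\theta)$ |
| 2 | 2 | $\theta$ | $(\theta,\theta^2,0)$ |
| 3 | 1 | $\theta^2$ | $(\theta^3,0,\theta^2)$ |
| 4 | 3 | $\theta^2$ | $\theta^2(\theta,1,0)$ |

The pattern repeats with scale factor $\theta^2$. The prices converge to $\bar p=(1+\theta,1,\theta)$, where $q=0$. However, $q(\bar p+(1,1,1))=-3$. The run jams although every row is used as the lever infinitely often. If $\theta$ is replaced by any rational number, every run terminates by Proposition 4.

## 5. Characterization of Finite Termination

Consider a cycle through columns $j_1,\dots,j_L$ and rows $i_1,\dots,i_L$, with $i_t$ between $j_t$ and $j_{t+1}$. Its *gain* is

$$\Gamma=\prod_{t=1}^L\left(-e_{i_tj_{t+1}}/e_{i_tj_t}\right).$$

The gain is unchanged by scaling. If all cycles have gain $\pm1$, then scaling the entries of a spanning forest to $\pm1$ makes all nonzero entries $\pm1$.

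Otherwise, take a shortest cycle with $|\Gamma|\ne1$. It has no chord, because a chord would split it into two shorter cycles whose absolute gains multiply to $|\Gamma|$. We obtain the following fact.

**(C)** If $E$ cannot be scaled to have entries $0,\pm1$, it has a chordless cycle with $|\Gamma|\ne1$. Proposition 6 applies to this cycle, for the standard implementation, with $u^t=\mathbf e_{i_t}$.

**Proposition 9.** Let $E$ be rational, with a slack column in every row. The standard implementation is finite on $E$ for all rational data if and only if $E^T$ is totally equimodular after scaling. If this condition fails and $E$ has entries $0,\pm1$, there is a run with rational data that jams.

**Proof:** Sufficiency is Proposition 2. By (C), it remains to construct a jamming run when $E$ has entries $0,\pm1$ and $E^T$ is not totally equimodular.

Some submatrix $E_K$ has two nonzero maximal minors of different magnitudes. By basis exchange, we can choose them so that their row sets differ in only one row. Cramer's rule on the union of these row sets gives a $K$-direction whose nonzero entries are not all of the same magnitude.

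Among all directions with this property, choose $u$ with a frame $(R,J)$ for which $|J|$ is smallest. Since the entries of $E$ are $0,\pm1$, we have $|J|\ge2$.

For $j\in J$, the space

$$W_j=W(R,J\setminus\{j\})$$

is a plane containing $u$. Column $j$ induces a nonzero functional on $W_j$ that vanishes at $u$. None of the coordinate functionals $y_i$, $i\in R$, vanishes at $u$, so none is proportional to that of column $j$.

If, for some $j$, these coordinate functionals fall into at least three proportionality classes, then Proposition 7 applies to column $j$ and three slack columns. It gives the required run.

Suppose instead that for every $j$ there are exactly two classes, $R_1$ and $R_2$. On each class, every vector of $W_j$ is a multiple of $u$. Since $W_j$ has dimension two, it is spanned by the restrictions of $u$ to $R_1$ and to $R_2$, extended by zero.

These restrictions are $(J\setminus\{j\})$-directions. By the minimality of $|J|$, each has nonzero entries of a single magnitude. The two magnitudes differ by the choice of $u$. Thus $R_1$ and $R_2$ are the level sets of $|u_i|$ on $R$, and they do not depend on $j$.

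It follows that all the planes $W_j$ coincide. Since $|J|\ge2$, this common plane is orthogonal to every column of $J$. This contradicts $\dim W(R,J)=1$. Q.E.D.

We next consider real data. To *glue* two matrices is to place them on disjoint sets of rows and columns, and then identify one row of the first with one row of the second. The two matrices may be copies of each other.

**Proposition 10.** The following statements concern the standard implementation, real data, and matrices with a slack column in every row.

(a) Suppose each column of $E$ has at most two nonzeros. The method is finite on $E$ if and only if every cycle has gain $\pm1$. If this condition fails and the two entries of every nonslack column have opposite signs, there is a run that jams.

(b) Suppose two columns share a row, and each has two nonzeros in rows where the other vanishes. Then there is a run that jams.

(c) The method is finite on every member of a class of matrices closed under gluing if and only if every member is bidirected after scaling.

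**Proof:** (a) Finiteness follows from Proposition 3, and its converse from (C). Under the sign condition every cycle has positive gain. The slack columns span $\mathbb R^n$, so the jamming part of Proposition 6 applies.

(b) After scaling, the two columns $g,h$ restrict to $(1,1,1,0,0)$ and $(0,0,1,1,1)$ on five rows. The vectors

$$u^1=(-1,0,1,0,-1),\quad u^2=(1,0,-1,1,0),\quad u^3=(0,1,-1,0,1),$$

extended by zero, are $\{g,h\}$-directions. Take for $K$ the slack columns $\mathbf e_1,\mathbf e_5,\mathbf e_3$, in this order. Their inner products with the $u^t$ form the matrix $A$.

Set $\hat x_K=(2,2,4)$ and $\hat x_g=\hat x_h=-2$. This balances rows 1, 3 and 5. Every other row can be balanced by its own slack column. Apply Proposition 8.

(c) Sufficiency is Proposition 3. If a member has a column with three or more nonzeros, glue two copies along a row of that column and apply (b). Otherwise apply (a). Q.E.D.

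The last characterization uses the fact, underlying Tutte's theory of regular matroids [11], that a real matrix which cannot be scaled to a totally unimodular one has a four-point line as a minor. We include the short argument in the form needed here.

**Proposition 11.** Let $E$ have a slack column in every row.

(a) If $E$ is rational, the unrestricted implementation is finite for all rational data if and only if $E$ is totally unimodular after scaling.

(b) The unrestricted implementation is finite for all real data if and only if, in each component of $E$, all nonslack columns are proportional.

In either case, when the condition fails there is a run, with data of the stated kind, that jams.

**Proof:** Sufficiency is Proposition 4. For necessity we distinguish three cases.

*Case 1: $E$ cannot be scaled to have entries $0,\pm1$.* Take the chordless cycle given by (C). Let $R$ be its rows, and let $J$ consist of all but two of its columns.

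Removing the two columns splits $R$ into two paths. The space $W(R,J)$ has a basis of two vectors whose supports are these paths. Slack columns from the two paths give the coordinate functionals for this basis, up to multiples.

Each of the two removed columns is nonzero on both basis vectors. Their functionals are not proportional, since $\Gamma\ne1$ makes the square submatrix of the cycle nonsingular. Proposition 7 applies.

*Case 2: after scaling, $E$ has entries $0,\pm1$ but is not totally unimodular.* Let $F$ be a smallest square submatrix with $|\det F|\ge2$, and let $L$ be its order. It contains a nonsingular submatrix $F_0$ of order $L-2$, which is empty if $L=2$.

By minimality, $\det F_0=\pm1$, and the $2\times2$ Schur complement of $F_0$ in $F$ has entries $0,\pm1$. Its determinant is $\pm\det F$, so all four entries are nonzero.

Let $R$ be the rows of $F$ and $J$ the columns of $F_0$. The prices of the two rows outside $F_0$ are coordinates on $W(R,J)$. In these coordinates, the two remaining columns of $F$ induce the functionals given by the Schur complement. Together with two slack columns they satisfy Proposition 7. This completes the proof of (a).

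*Case 3: after scaling, $E$ is totally unimodular, but the condition in (b) fails.* By connectivity, there are nonproportional nonslack columns $g,h$ that share a row.

If neither support contains the other, they restrict, after scaling, to the first pair in the table below. Otherwise assume that the support of $h$ lies in that of $g$. Total unimodularity makes the columns agree up to a common sign on the support of $h$. The inclusion is therefore strict, and we obtain the second pair.

| $g$ | $h$ | Columns of $K$ | $u^1$ | $u^2$ | $u^3$ |
|---|---|---|---|---|---|
| $(1,1,0)$ | $(0,1,1)$ | $-g,\,-h,\,\mathbf e_2$ | $(0,1,0)$ | $(0,-1,1)$ | $(1,-1,0)$ |
| $(1,1,1)$ | $(0,1,1)$ | $-\mathbf e_2,\,-g,\,h$ | $(0,1,0)$ | $(1,-1,0)$ | $(0,0,-1)$ |

A minus sign indicates that the column is rescaled by $-1$. Each $u^t$, extended by zero, is a coordinate direction, a $\{g\}$-direction or an $\{h\}$-direction. In both lines of the table the inner products with $K$ form $A$.

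The values $\hat x_K=(2,2,4)$ balance row 2. Every other row can be balanced by its slack column. Proposition 8 completes the proof. Q.E.D.

## Appendix

We prove Proposition 5. For the standard implementation, let $J$ be a set for which all members of $U$ are $J$-directions. It is disjoint from $K$, since no column of $K$ is orthogonal to all of $U$. For the unrestricted implementation, put $J=\emptyset$. In both cases the span of $U$ lies in $J^\perp=\{p\mid E_J^Tp=0\}$.

**Choice of the data.** Take an open ball containing the closure of $\{p^k\}$, and also $\hat p$ if it is given. For $j\notin K\cup J$, proceed as follows.

* If $\hat x_j\ge0$, use the bounds $[0,\hat x_j+1]$ and a cost so large that $r_j<0$ on the ball.
* If $\hat x_j<0$, use the bounds $[\hat x_j,0]$ and a cost so negative that $r_j>0$ on the ball.

On the ball, these columns are unbalanced, have $x_j=0$, and contribute nothing to $q$.

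For $j\in J$, use cost zero and bounds $[-M,M]$. Choose initial values $x_J$ such that, in every row $i$ that meets $J$, the number $|(E_Jx_J)_i|$ exceeds $|(E_Kx_K)_i|$ for every $x_K$ within its bounds. To do this, avoid finitely many hyperplanes and then multiply by a large number.

Take $M$ larger than all $|x_j|$ and $|\hat x_j|$, $j\in J$. Also require that

$$M\,\|E_J^Tu'\|_1>\sum_{j\in K}\max\{|l_j|,|c_j|\}\,|E_j^Tu'| \tag{3}$$

for each of the finitely many tableau directions $u'$ with $E_J^Tu'\ne0$.

The vector $\hat x$ is now feasible. All choices can be made rational when the given data are rational. On the part of $J^\perp$ inside the ball we have $q=q_K$. By convexity, $p^{k+1}$ is the unique minimizer of $q$ on the prescribed line through $p^k$. Under the additional hypothesis, $q(p^k)\ge0>q(\hat p)$ for all $k$, so a run following this sequence jams.

**Generation of the directions.** Let $u=p^{k+1}-p^k$, with support $R$. It is a descent direction, and $d$ is a subgradient, so $d^Tu<0$. Choose a lever $s$ with $d_su_s<0$, and normalize $u$ so that $|u_s|=1$.

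In the unrestricted implementation, begin with a tableau whose row $s$ gives $u$, as in Section 2. The modified Painted Index algorithm returns $u$ at once.

Now consider the standard implementation. If $|R|=1$, the initial tableau $E$ gives $u$. Otherwise every row of $R$ meets $J$, by minimality of the support.

The steps so far have left $x_J$ unchanged and the columns of $J$ balanced. These columns are strictly between their bounds, so they are painted green. Every row of $R$ has nonzero deficit, so it is painted black or white.

The rule of [1, Proposition 3] gives the highest priorities to green indexes, the next to black and white row indexes other than $s$, and the lowest to $s$. Within these groups, put $J$ first among the green indexes and $R\setminus\{s\}$ first among the rows.

We show inductively that all pivots use columns of $J$ and rows of $R\setminus\{s\}$. Suppose the pivots so far have used $J'\subset J$ and $R'\subset R\setminus\{s\}$. The lever row gives a vector $u'$ supported on $R'\cup\{s\}$, with $u'_s=u_s$.

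If $E_J^Tu'=0$, then $u'=u$ by minimality of the support, and the algorithm returns $u$.

Otherwise, (3) shows that $u'$ is not a descent direction. A nonzero entry in a green column violates compatibility of the lever row. The algorithm therefore selects a column $j\in J$ with $E_j^Tu'\ne0$.

For each basic row index $i$, let $u^{(i)}$ be the vector given by that tableau row, normalized by $u^{(i)}_i=1$. These vectors form a basis of the solutions of $E_{J'}^Ty=0$, and therefore

$$u=\sum_{i\in R\setminus R'}u_i\,u^{(i)}.$$

Since $E_j^Tu=0$ and $E_j^Tu^{(s)}\ne0$, column $j$ has a nonzero tableau entry in some row of $R\setminus(R'\cup\{s\})$.

For a green column, the entries that violate compatibility are exactly its nonzero entries in rows that are not green. Column $j$ is thus incompatible, and our priorities select a pivot row in $R\setminus(R'\cup\{s\})$. This completes the induction.

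The set $J'$ grows at every pivot, so the algorithm eventually returns $u$. The line search then produces $p^{k+1}$, and no primal step has been made. Q.E.D.
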